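\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\makeatletter \@addtoreset{equation}{section} \makeatother
\renewcommand{\theequation}{\thesection.\arabic{equation}}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\G{\mathcal{G}}
\def\ii{\mathrm{i}}
\begin{document}

\title{\bf When Is a Double AR Model Without Intercept Stationary?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The first-order double AR model without intercept (DARWIN model) is non-stationary for all values of its parameters. This paper determines what happens at higher orders, with infinitely many lags allowed in the conditional variance. The innovations are normal scale mixtures, and no moment of the solution is assumed to exist. A nonzero strictly stationary solution is possible only if the AR polynomial is stable, the second-moment persistence is exactly one, and the variance weights decay slowly. For weights of order $j^{-1-d}$ the last requirement is $d<1/2$, and this threshold is sharp. Apart from at most one value of the innovation kurtosis for each choice of coefficients, such a solution exists if and only if the first two conditions hold and an explicit nonnegative martingale has a nonzero limit. The solution is then unique in law up to scale, and its ergodic version has a finite variance. The proofs rest on a duality between the model and its response to a single impulse.
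\end{abstract}

\section{Introduction}

Most models of conditional heteroscedasticity have a positive intercept in the variance equation, and this intercept fixes the scale of the series. An example is the double autoregressive (DAR) model of Weiss (1984) and Ling (2004, 2007). Li, Guo and Zhu (2019) removed the intercept and obtained the DARWIN(1) model
\begin{equation}\label{first}
y_t=\phi y_{t-1}+\eta_t\sqrt{\alpha y_{t-1}^2}.
\end{equation}
For symmetric innovations, $\log|y_t|$ is a random walk with drift $\gamma_0=E\log|\phi+\eta_t\sqrt\alpha|$, so the model is never stationary. Similar results hold for the ARCH(1) model without intercept (Hafner and Preminger, 2015) and the zero-drift GARCH(1,1) model (Li {\it et al.}, 2018). Li, Guo and Zhu (2019) suggested removing the intercept from models of higher order as well. The first question about such models is whether non-stationarity comes from the missing intercept or from the low order. This paper studies that question for
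\begin{equation}\label{model}
y_t=\sum_{i=1}^p\phi_iy_{t-i}+\eta_t\sigma_t,\qquad \sigma_t^2=\sum_{j=1}^\infty\alpha_jy_{t-j}^2,
\end{equation}
where $p\ge1$ and the number of nonzero weights $\alpha_j$ may be finite or infinite.

Earlier work at infinite order concerns the ARCH($\infty$) case, in which all $\phi_i$ vanish. With a positive intercept, stationarity was studied by Giraitis, Kokoszka and Leipus (2000), Kazakevi\v{c}ius and Leipus (2002, 2003), and Douc, Roueff and Soulier (2008). Without an intercept, Ding and Granger (1996) conjectured that hyperbolic weights summing to one can give a stationary process. This was proved by Giraitis, Surgailis and \v{S}karnulis (2018), whose work is the closest to the present paper. They found a necessary and sufficient condition for a solution with a finite fourth moment.

Two difficulties remain. First, stationary ARCH and DAR processes often have an infinite variance, and such solutions exist well outside the region found by moment calculations. Hence these calculations cannot show that a model is non-stationary. Second, when an AR part is present, $y_t^2$ no longer obeys a linear recursion, and the Volterra expansions used for ARCH($\infty$) models are not available.

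We overcome both difficulties when $\eta_t$ is a normal scale mixture. This class contains the normal, Student and Laplace laws used by Li, Guo and Zhu (2019). There are three main results.
\begin{itemize}
\item Any nonzero stationary solution, however heavy its tails, forces the AR part to be stable and forces $\sum_j\alpha_j\sum_k\psi_k^2=1$, where $\psi_k$ are the moving average weights of the AR part (Theorem 3.1).
\item On this surface, a solution exists if and only if a certain martingale has a nonzero limit. It is then unique up to scale, and it has a finite variance if it is ergodic (Theorems 4.1 and 4.2). The ``only if'' part leaves out at most one value of $E\eta_t^4$.
\item No model with $\sum_{j>n}\alpha_j=O(n^{-1/2})$ is stationary. For every stable AR part and every $d\in(0,1/2)$, some model with $\alpha_j$ of order $j^{-1-d}$ is stationary (Theorem 5.1).
\end{itemize}

The proofs borrow three ideas. The random coefficient form of a Gaussian DAR model is from Ling (2007). The study of invariant laws through the total mass of a dual process is classical for linear particle systems; see Liggett (1985, Chapter IX), and Mytnik (1998) for a duality function of mixed Fourier--Laplace type. Lemmas A.3 and A.4 follow the strategy of Junk and Lacoin (2024, 2025) for directed polymers: large values of a martingale are traced to localized bursts, and the bursts are then concatenated. Their argument uses positive path weights and a spine construction. Our weights have signs, and we use a stopping-time inequality instead. When all $\phi_i$ vanish, the squared dual process is the partition function of a disordered pinning model, for which the exponent $1/2$ is the known threshold of disorder relevance; see Berger and Lacoin (2018).

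The rest of the paper is arranged as follows. Section 2 introduces the dual process. Section 3 gives the necessary conditions, and Section 4 treats existence and uniqueness. Section 5 finds the critical decay rate of the weights. Section 6 concludes, and the Appendix contains the proofs.

\section{The dual process}

The following two assumptions are in force throughout.

{\bf Assumption 2.1.} {\it The $\eta_t$ are i.i.d. and distributed as $\sqrt\xi N$, where $N$ is standard normal, $\xi>0$ is independent of $N$, $E\xi=1$ and $E\xi^2<\infty$.}

{\bf Assumption 2.2.} {\it The weights $\alpha_j$ are nonnegative, $\alpha_1>0$, $\alpha_j$ is nonincreasing for $j\ge j_0$ for some $j_0$, and $\sum_jj^\delta\alpha_j<\infty$ for some $\delta\in(0,1]$.}

No condition is placed on $\phi_1,\dots,\phi_p$ or on the size of $A=\sum_j\alpha_j$. We put $\phi_j=0$ for $j>p$.

A {\it stationary solution} is a strictly stationary process $\{y_t\}$ with $\sigma_t<\infty$ a.s. that satisfies (\ref{model}), where $\eta_t$ is independent of $Y_{t-1}=(y_{t-1},y_{t-2},\dots)$. It is {\it nonzero} if $P(y_0\ne0)>0$. It need not be a function of the innovations, and uniqueness always means uniqueness in law. Invariant events agree a.s. with events of the remote past, so conditioning on them does not change the law of $y_t$ given $Y_{t-1}$. Hence the ergodic components of a stationary solution are again solutions.

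Let $(\xi_n,N_n)$, $n\ge0$, be independent copies of $(\xi,N)$, independent of $\{y_t\}$. A {\it state} is a pair $q=(\zeta,v)$ of sequences indexed by $j\ge1$, where $\zeta$ is real and finitely supported and $v$ is nonnegative. The {\it dual process} $q_n=(\zeta_n,v_n)$ is the Markov chain defined by
\begin{equation}\label{dual}
\begin{gathered}
s_n=\sqrt{v_n(1)},\qquad z_n=\zeta_n(1)+s_nN_n,\qquad w_n=\xi_nz_n^2,\\
\zeta_{n+1}(j)=\zeta_n(j+1)+\phi_jz_n,\qquad v_{n+1}(j)=v_n(j+1)+\alpha_jw_n.
\end{gathered}
\end{equation}
We always take $v_0=0$, and we take $\zeta_0=(1,0,0,\dots)$ unless stated otherwise. With this start, $z_0=1$ and
$$
z_n=\sum_{i=1}^p\phi_iz_{n-i}+N_n\Big(\sum_{j=1}^n\alpha_j\xi_{n-j}z_{n-j}^2\Big)^{1/2},\qquad n\ge1,
$$
where $z_n=0$ for $n<0$. For normal innovations this is model (\ref{model}) itself, started from one impulse. Write
$$
V_n=\sum_{j\ge1}v_n(j),\qquad S=\sum_{n\ge0}w_n,\qquad
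D(q,Y_t)=\exp\Big\{\ii\sum_{j\ge1}\zeta(j)y_{t+1-j}-\frac12\sum_{j\ge1}v(j)y_{t+1-j}^2\Big\}.
$$

{\bf Theorem 2.1.} {\it Let $\zeta_0$ be any finitely supported sequence. If $\{y_t\}$ satisfies (\ref{model}) for $t\ge1$, then
\begin{equation}\label{duality}
E\Big[\exp\Big\{\ii\sum_j\zeta_0(j)y_{n+1-j}\Big\}\,\Big|\,Y_0\Big]=E\{D(q_n,Y_0)\mid Y_0\},\qquad n\ge0.
\end{equation}
If $\{y_t\}$ is a stationary solution and $h(q)=ED(q,Y_0)$, then $h(q_n)$ is a martingale.}

The function $D$ is bounded. This is why no moment of $y_t$ is needed below.

\section{Necessary conditions for stationarity}

Let $\phi(x)=1-\sum_i\phi_ix^i$, and define $\psi_k$, $a_j$ and $c_n$ by the power series
$$
\frac1{\phi(x)}=\sum_{k\ge0}\psi_kx^k,\qquad
a(x)=\sum_{j\ge1}a_jx^j=\sum_{j\ge1}\alpha_jx^j\sum_{k\ge0}\psi_k^2x^k,\qquad
\frac1{1-a(x)}=\sum_{n\ge0}c_nx^n.
$$
For $n\ge1$, $c_n$ is the mean conditional variance $n$ periods after a unit impulse.

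{\bf Theorem 3.1.} {\it If model (\ref{model}) has a nonzero stationary solution, then
\begin{description}
\item $\mathrm{(C1)}$ $\phi(x)\ne0$ for all complex $x$ with $|x|\le1$;
\item $\mathrm{(C2)}$ $\sum_{j\ge1}\alpha_j\sum_{k\ge0}\psi_k^2=1$;
\item $\mathrm{(C3)}$ $\sum_{n\ge1}c_n^2<\infty$.
\end{description}}

The reason for (C1) and (C2) is as follows. A stationary solution is finite, and this keeps the dual mass $V_n$ bounded. It is also nonzero, and this makes the total dual activity $S$ infinite with positive probability. Infinite activity with bounded mass is possible only when gains and losses balance exactly.

{\it Remark 3.1.} With a positive intercept, a DAR(1) model can be stationary when $|\phi_1|\ge1$; see Ling (2004). Condition (C1) shows that this cannot happen without an intercept, at any order. For model (\ref{first}), (C1) and (C2) reduce to $\phi^2+\alpha=1$, and then $\gamma_0<0$ by Jensen's inequality. So the surface on which stationarity can occur is not the analogue of the stability boundary $\gamma_0=0$.

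{\it Remark 3.2.} The models with and without an intercept never both have a nonzero stationary solution. If $\omega>0$ is added to $\sigma_t^2$, each step in the proof of Theorem 2.1 gains a factor $e^{-\omega w_n/2}$. A stationary solution then satisfies $|Ee^{\ii\lambda y_0}|\le Ee^{-\lambda^2\omega S/2}$. Letting $\lambda\to0$ gives $S<\infty$ a.s., and Lemma A.1 applies.

\section{Existence and uniqueness}

Suppose that (C1) and (C2) hold. Let $\rho(\cdot)$ be the autocorrelation function of the linear AR($p$) model with polynomial $\phi(x)$, and define
\begin{equation}\label{W}
W_n=\sum_{i,j\ge1}\rho(i-j)\zeta_n(i)\zeta_n(j)+V_n.
\end{equation}
By Lemma A.2, $W_n$ is a nonnegative martingale with $W_0=1$. Let $W_\infty$ be its a.s. limit. For a general start $\zeta_0$, the limit is written $W_\infty(\zeta_0)$.

{\bf Theorem 4.1.} {\it Suppose that $\mathrm{(C1)}$ and $\mathrm{(C2)}$ hold. Model (\ref{model}) has a nonzero stationary solution with finite variance if and only if $P(W_\infty>0)>0$. In that case:
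\begin{description}
\item $\mathrm{(i)}$ There is an ergodic solution $\{y_t^*\}$ with unit variance. For every finitely supported $\zeta_0$,
$$E\exp\Big\{\ii\sum_j\zeta_0(j)y^*_{1-j}\Big\}=E\exp\{-W_\infty(\zeta_0)/2\}.$$
\item $\mathrm{(ii)}$ Every stationary solution, with or without moments, has the law of $\{\varrho y_t^*\}$, where $\varrho\ge0$ is a random variable independent of $\{y_t^*\}$.
\item $\mathrm{(iii)}$ If $y_t=1$ for $t\le0$, the finite-dimensional laws of $\{y_{n+t}\}$ converge to those of $\{y^*_t\}$ as $n\to\infty$.
\item $\mathrm{(iv)}$ $E(y_0^*)^4<\infty$ if and only if $\sum_nEz_n^4<\infty$.
\end{description}}

It remains to rule out solutions with infinite variance when $W_\infty=0$. Call the model {\it borderline} if
$$\sup_nEz_n^4<\infty\quad\mbox{and}\quad\sum_nEz_n^4=\infty.$$

{\bf Theorem 4.2.} {\it $\mathrm{(i)}$ For given $\{\phi_i\}$ and $\{\alpha_j\}$, the model is borderline for at most one value of $E\eta_t^4$.

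$\mathrm{(ii)}$ If the model is not borderline, it has a nonzero stationary solution if and only if $\mathrm{(C1)}$ and $\mathrm{(C2)}$ hold and $P(W_\infty>0)>0$. All its stationary solutions are then given by Theorem 4.1.}

{\it Remark 4.1.} If all $\phi_i$ vanish, then
$$Es_n^4=c_n^2E\xi^2+(E\eta_t^4-1)\sum_{k=1}^{n-1}c_{n-k}^2Es_k^4,\qquad n\ge1.$$
So the borderline case is $(E\eta_t^4-1)\sum_{n\ge1}c_n^2=1$, which is the edge of the fourth-moment region of Giraitis, Surgailis and \v{S}karnulis (2018). Theorems 3.1 and 4.1 cover borderline models. What we have not excluded is a solution with infinite variance in a borderline model that satisfies (C1)--(C3) and has $W_\infty=0$. The method of Junk and Lacoin (2025) leaves out the corresponding point for directed polymers.

{\it Remark 4.2.} Any criterion for stationarity must involve the law of $\eta_t$. Assume (C1) and let $\Psi=\sum_k|\psi_k|$. By H\"older's inequality, $\sum_j\alpha_j^\theta<\infty$ for some $\theta\in(1/2,1)$. Minkowski's inequality and subadditivity give
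$$\sum_{n\le L}E|z_n|^{2\theta}\le\Psi^{2\theta}\Big\{1+E|\eta_t|^{2\theta}\sum_j\alpha_j^\theta\sum_{n\le L}E|z_n|^{2\theta}\Big\}.$$
Hence $S<\infty$ a.s. if $\Psi^{2\theta}E|\eta_t|^{2\theta}\sum_j\alpha_j^\theta<1$, and then Lemma A.1 excludes a nonzero stationary solution. This is the fractional moment argument of Douc, Roueff and Soulier (2008). Under Assumption 2.1, $E|\eta_t|^{2\theta}$ can be arbitrarily small.

\section{The critical decay rate}

The next theorem gives conditions that can be checked directly from the coefficients. It applies whether or not the model is borderline.

{\bf Theorem 5.1.} {\it
\begin{description}
\item $\mathrm{(i)}$ If $\sum_{j>n}\alpha_j=O(n^{-1/2})$, then model (\ref{model}) has no nonzero stationary solution.
\item $\mathrm{(ii)}$ Suppose that $\mathrm{(C1)}$ and $\mathrm{(C2)}$ hold and
\begin{equation}\label{suff}
2(E\eta_t^4-1)\Big(\sum_{k\ge0}|\psi_k|\Big)^4\sum_{n\ge1}c_n^2<1.
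\end{equation}
Then the solution $\{y_t^*\}$ of Theorem 4.1 exists and has a finite fourth moment.
\item $\mathrm{(iii)}$ Fix $d\in(0,1/2)$, the law of $\eta_t$, and a polynomial satisfying $\mathrm{(C1)}$. Let $\alpha_j$ be proportional to $(L+j)^{-1-d}$ and normalized by $\mathrm{(C2)}$. Then (\ref{suff}) holds for all large $L$.
\end{description}}

Part (i) covers finitely many lags, geometrically decaying weights, and hyperbolic weights with $d\ge1/2$. For all of these, the non-stationarity found by Li, Guo and Zhu (2019) persists at every parameter value. Part (iii) shows that the exponent $1/2$ in part (i) cannot be lowered.

\section{Concluding remarks}

A DAR model without intercept can be stationary, but only when its variance equation has long memory and its coefficients satisfy one exact equation. The remote past then takes over the role of the intercept: it supplies the scale, which the parameters leave free. Outside the borderline case, the stationary solutions are completely described by the dual martingale.

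Three questions are left open. The first is the borderline case of Remark 4.1. The second is whether the results hold for innovations that are not normal scale mixtures, for which we have no duality. The third is inference. In particular, (C2) is a restriction that a fitted model must satisfy in order to be stationary, and it would be useful to have a test of it.

\section*{Appendix: Technical Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The letter $C$ denotes a finite constant that may change from line to line, and $|\zeta|$ is the Euclidean norm. Let $\G_n=\sigma(\xi_k,N_k;k<n)$ and $\bar\alpha_n=\sum_{j>n}\alpha_j$. Stopping times refer to $\{\G_n\}$. Put
\begin{gather*}
\Gamma_n=\zeta_n(1)^2+s_n^2=E(z_n^2\mid\G_n)=E(w_n\mid\G_n),\qquad \Lambda_n=|\zeta_n|^2+\max_jv_n(j),\\
u_n=Ez_n^2,\qquad m_n=Ez_n^4,\qquad M_r=\sup_nE|z_n|^{2r}.
\end{gather*}
Each $m_n$ is finite, $\Gamma_n\le\Lambda_n$, and $\Gamma_n^2\le E(z_n^4\mid\G_n)\le3\Gamma_n^2$. By (\ref{dual}),
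\begin{equation}\label{basic}
v_n(j)=\sum_{k<n}\alpha_{n-1-k+j}w_k,\qquad s_{n+1}^2\ge\alpha_1w_n,\qquad |\zeta_{n+1}|^2\le C\sum_{i=0}^{p-1}z_{n-i}^2.
\end{equation}
For a general $\zeta_0$, the first two relations still hold, and the third holds for large $n$.

We use two standard facts; see Hall and Heyde (1980, Chapter 2). The first is L\'evy's form of the Borel--Cantelli lemma: for a filtration $\{\mathcal H_n\}$ and events $F_n\in\mathcal H_{n+1}$, infinitely many $F_n$ occur a.s. on $\{\sum_nP(F_n\mid\mathcal H_n)=\infty\}$. Since $P(\xi\ge1)>0$, it gives
\begin{equation}\label{BC}
\limsup_nz_n^2\le\limsup_nw_n\quad\mbox{a.s.}
\end{equation}
The second is the strong law: a square integrable martingale $X_n$ with predictable variation $\langle X\rangle_n$ satisfies $X_n=o(\langle X\rangle_n)+O(1)$ a.s.

\subsection*{Proof of Theorem 2.1}

Fix a state $q=(\zeta,v)$. Let $z=\zeta(1)+\sqrt{v(1)}N$, and let $q^+$ be the state obtained from $q$ by one step of (\ref{dual}), with $(\xi,N)$ independent of $\{y_t\}$. Then
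$$\exp\{\ii\zeta(1)y_t-v(1)y_t^2/2\}=E(e^{\ii zy_t}\mid Y_t).$$
By (\ref{model}) and Assumption 2.1,
$$E(e^{\ii zy_t}\mid z,Y_{t-1})=E\Big[\exp\Big\{\ii z\sum_j\phi_jy_{t-j}-\frac12\xi z^2\sum_j\alpha_jy_{t-j}^2\Big\}\,\Big|\,z,Y_{t-1}\Big].$$
The remaining factor of $D(q,Y_t)$ is $\exp\{\ii\sum_j\zeta(j+1)y_{t-j}-\frac12\sum_jv(j+1)y_{t-j}^2\}$. Multiplying by it gives
$$E\{D(q,Y_t)\mid Y_{t-1}\}=E\{D(q^+,Y_{t-1})\mid Y_{t-1}\}.$$
Iteration proves (\ref{duality}). For a stationary solution, taking expectations gives $h(q)=Eh(q^+)$. \hfill$\Box$

\subsection*{Four lemmas}

{\bf Lemma A.1.} {\it If a nonzero stationary solution exists, then $P(S=\infty)>0$, and $\mathrm{(C1)}$ and $\mathrm{(C2)}$ hold.}

{\it Proof.} We may assume that the solution is ergodic. Since $\alpha_1>0$ and $\eta_t$ has no atoms, $y_{t-1}\ne0$ implies $y_t\ne0$ a.s. So $\{y_0\ne0\}$ is a.s. invariant and has probability one. For $\lambda>0$, the dual process started from $\lambda\zeta_0$ is $q_n^\lambda=(\lambda\zeta_n,\lambda^2v_n)$.

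{\it Step 1: $\sup_nV_n<\infty$ a.s.} Choose $b>0$ with $P(y_0^2<b)\le1/4$. Consider a state with $V=\sum_jv(j)\in(0,\infty)$. The sum $\sum_jv(j)I(y_{1-j}^2<b)$ has mean at most $V/4$, so it is at most $V/2$ with probability at least $1/2$. Hence
$$|h(q)|\le\tfrac12+\tfrac12e^{-bV/4}.$$
By Theorem 2.1, $1-\mathrm{Re}\,h(q_n^\lambda)$ is a nonnegative martingale with mean $1-E\cos\lambda y_0$. On $\{\sup_nV_n=\infty\}$ it exceeds $1/4$ for some $n$. The maximal inequality gives
$$P(\sup_nV_n=\infty)\le4(1-E\cos\lambda y_0),$$
which tends to zero with $\lambda$. Since $s_n^2\le V_n$ and $Aw_n\le V_{n+1}$, the sequences $s_n$ and $w_n$ are a.s. bounded. So is $z_n$, by (\ref{BC}).

{\it Step 2: $P(S=\infty)>0$.} Let $f_l=\sum_{j\ge1}\alpha_{l+j}y_{1-j}^2$. Then $f_l\le\sigma_{l+1}^2<\infty$, and $f_l\to0$ a.s. by Assumption 2.2 and dominated convergence. Suppose that $S<\infty$ a.s. Then $\zeta_n\to0$ by (\ref{basic}) and (\ref{BC}), and
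$$\sum_jv_n(j)y_{1-j}^2=\sum_{k<n}w_kf_{n-1-k}\to0\quad\mbox{a.s.}$$
Thus $Ee^{\ii\lambda y_0}=ED(q_n^\lambda,Y_0)\to1$ for every $\lambda>0$. This contradicts $y_0\ne0$.

{\it Step 3: the balance equation.} Work on $\{S=\infty\}$, and let $T_n=\sum_{k\le n}s_k^2$. Summing $V_{k+1}=V_k-s_k^2+Aw_k$ gives $T_n=A\sum_{k\le n}w_k+O(1)$, so $T_n\to\infty$. The martingale $\sum_{k\le n}(\xi_k-1)z_k^2$, with $N_k$ revealed before $\xi_k$, has predictable variation $O(\sum_{k\le n}z_k^2)$. The strong law therefore gives
\begin{equation}\label{ratio}
T_n^{-1}\sum_{k\le n}z_k^2\to1/A.
\end{equation}
Let $Z_k=(z_k,\dots,z_{k-p+1})^\T$. For $k\ge1$ we have $Z_k=\Phi Z_{k-1}+s_kN_ke_1$, where $\Phi$ is the companion matrix with first row $(\phi_1,\dots,\phi_p)$ and $e_1$ is the first unit vector. The martingales $\sum_{k\le n}s_k^2(N_k^2-1)$ and $\sum_{k\le n}s_kN_kZ_{k-1}$ have predictable variation $O(T_n)$, so they are $o(T_n)$. By (\ref{ratio}), the matrices $T_n^{-1}\sum_{k\le n}Z_kZ_k^\T$ are bounded. Any limit point $R$ is nonnegative definite and satisfies
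$$R=\Phi R\Phi^\T+e_1e_1^\T,\qquad R_{11}=1/A.$$
Let $\ell^*\Phi=\kappa\ell^*$ with $\ell\ne0$. The companion form implies $\ell_1\ne0$. Since $(1-|\kappa|^2)\ell^*R\ell=|\ell_1|^2$, we get $|\kappa|<1$, which is (C1). It follows that $R=\sum_{k\ge0}\Phi^ke_1e_1^\T(\Phi^\T)^k$. Hence $R_{11}=\sum_k\psi_k^2$, which gives (C2). \hfill$\Box$

\medskip
{\bf Lemma A.2.} {\it Suppose that $\mathrm{(C1)}$ and $\mathrm{(C2)}$ hold.

$\mathrm{(i)}$ For any $\zeta_0$, $W_n$ is a nonnegative martingale, $\Lambda_n\le CW_n$, and $\Lambda_n\to0$ a.s.

$\mathrm{(ii)}$ For $\zeta_0=(1,0,\dots)$ and every bounded stopping time $\tau$,
\begin{equation}\label{Wsq}
EW_\tau^2\le C+CE\sum_{n<\tau}\Gamma_n^2.
\end{equation}
Moreover, $\sup_nEW_n^2<\infty$ if and only if $\sum_nm_n<\infty$.}

{\it Proof.} (i) Let $\{X_t\}$ be the stationary linear AR($p$) process with polynomial $\phi(x)$ and unit variance. By (C2), its innovations $\epsilon_t$ have variance $A$. The quadratic form in (\ref{W}) is the variance of $\sum_j\zeta_n(j)X_{1-j}$, with the dual variables held fixed. By (\ref{dual}),
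$$\sum_j\zeta_n(j)X_{1-j}+s_nN_nX_0=\sum_j\zeta_{n+1}(j)X_{-j}+z_n\epsilon_0.$$
Take variances on both sides and use $V_{n+1}=V_n-s_n^2+Aw_n$. This gives
\begin{equation}\label{incr}
W_{n+1}-W_n=2s_nN_n\sum_j\rho(j-1)\zeta_n(j)+s_n^2(N_n^2-1)+A(\xi_n-1)z_n^2.
\end{equation}
So $W_n$ is a martingale. The supports of the $\zeta_n$ lie in a fixed finite set, and autocorrelation matrices of $\{X_t\}$ are positive definite. Hence $\Lambda_n\le CW_n$.

Given $\G_n$ and $\xi_n\ge1$, the right side of (\ref{incr}) is a quadratic in $N_n$ with leading coefficient at least $s_n^2$. A monic quadratic is smaller than one in absolute value only on a set of Lebesgue measure at most $4$. Therefore
$$P(|W_{n+1}-W_n|\ge s_n^2\mid\G_n)\ge P(\xi\ge1)P(|N|>2).$$
Since $W_n$ converges, L\'evy's lemma gives $s_n\to0$ a.s. By (\ref{basic}) and (\ref{BC}), $w_n$, $z_n$ and $\zeta_n$ tend to zero. So does $\max_jv_n(j)$, because the $\alpha_j$ are summable.

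(ii) By (\ref{incr}),
$$2s_n^4\le E\{(W_{n+1}-W_n)^2\mid\G_n\}\le C(\Gamma_n^2+|\zeta_n|^4).$$
By (\ref{basic}), $E\sum_{n<\tau}|\zeta_n|^4\le1+CE\sum_{n<\tau}z_n^4\le1+CE\sum_{n<\tau}\Gamma_n^2$. This proves (\ref{Wsq}). The last claim follows from $E\Gamma_n^2\le m_n$ and $Es_{n+1}^4\ge\alpha_1^2m_n$. \hfill$\Box$

\medskip
The next two lemmas use a random coefficient form of the dual process. Let $g_{n,k}$, $n>k\ge0$, be independent standard normal variables, independent of the $\xi_k$. Set
$$B_{n,k}=\phi_{n-k}+\sqrt{\alpha_{n-k}\xi_k}\,g_{n,k},\qquad G(k,k)=1,\qquad G(n,k)=\sum_{l=k}^{n-1}B_{n,l}G(l,k).$$
We may realize the dual process as $z_n=G(n,0)$, with $s_nN_n=\sum_{l<n}\sqrt{\alpha_{n-l}\xi_l}\,g_{n,l}z_l$ for $n\ge1$. The sequence $\{G(k+n,k)\}_{n\ge0}$ is independent of $\G_k$ and has the law of $\{z_n\}$. By linearity, for $n\ge k\ge1$,
\begin{equation}\label{seed}
z_n=s_kN_kG(n,k)+R_{n,k},\qquad R_{n,k}=G(n,k)\zeta_k(1)+\sum_{l=k+1}^nG(n,l)\sum_{i<k}B_{l,i}z_i.
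\end{equation}
Neither $G(\cdot,k)$ nor $R_{\cdot,k}$ involves the variables $g_{k,\cdot}$. So $N_k$ is standard normal given $\G_k$, $G(\cdot,k)$ and $R_{\cdot,k}$.

Let $\pi_n(b)=P(\max_{0\le l<n}z_l^2\ge b)$ and $p_0=P(N\ge1)$. For $k\ge1$ and $r\ge1$, (\ref{seed}) gives
\begin{align}
E(|z_{k+n}|^{2r}\mid\G_k)&\ge s_k^{2r}E|z_n|^{2r},\label{seed1}\\
P\Big(\max_{0\le l<n}z_{k+l}^2\ge bs_k^2\,\Big|\,\G_k\Big)&\ge p_0\pi_n(b).\label{seed2}
\end{align}
For (\ref{seed1}), use $E|xN+x'|^{2r}\ge E|xN|^{2r}\ge|x|^{2r}$. For (\ref{seed2}), take the first $l<n$ with $G(k+l,k)^2\ge b$, if there is one. With conditional probability at least $p_0$, we have $|N_k|\ge1$ and the two terms of $z_{k+l}$ in (\ref{seed}) do not have opposite signs.

\medskip
{\bf Lemma A.3.} {\it Let $r\in(1,2]$.

$\mathrm{(i)}$ If $M_r<\infty$, then $P(\sup_n\Lambda_n>b)\le Cb^{-r}$ for all $b>0$.

$\mathrm{(ii)}$ If $M_r=\infty$, there is a constant $C$ such that, for every integer $l\ge0$ and every stopping time $\tau\le\infty$,
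\begin{equation}\label{key}
E\sum_{l\le n<\tau}\Gamma_n^r\le CE\sup_{l\le n<\tau}\Lambda_n^r,
\end{equation}
where an empty supremum is zero.}

{\it Proof.} (i) Let $k$ be the first index with $z_k^2\ge b$. With conditional probability at least $P(\xi\ge1)$, we have $s_{k+1}^2\ge\alpha_1b$. Apply (\ref{seed2}) at time $k+1$. With $p_1=p_0P(\xi\ge1)$, this gives
$$\pi_{n+n'}(\alpha_1bb')\ge p_1\pi_n(b)\pi_{n'}(b').$$
By iteration and Markov's inequality,
$$p_1^{j-1}\pi_n(b)^j\le\pi_{jn}(\alpha_1^{j-1}b^j)\le jnM_r(\alpha_1^{j-1}b^j)^{-r}.$$
Take $j$th roots and let $j\to\infty$. We obtain $\pi_n(b)\le p_1^{-1}(\alpha_1b)^{-r}$ for all $n$. Next, apply (\ref{seed2}) with $\pi_1(1)=1$ just after the first time that $w_k>b$. This gives
$$p_0P(\sup_kw_k>b)\le P(\sup_kz_k^2>\alpha_1b).$$
The claim follows, since $\Lambda_n\le C\sup_k(z_k^2+w_k)$ by (\ref{basic}).

(ii) Choose $L\ge1$ with $\alpha_1^rE|z_{L-1}|^{2r}\ge6$. By (\ref{seed1}), (\ref{basic}) and Jensen's inequality,
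$$3E(\Gamma_{n+L}^r\mid\G_n)\ge E(|z_{n+L}|^{2r}\mid\G_n)\ge\alpha_1^rE(w_n^r\mid\G_n)E|z_{L-1}|^{2r}\ge6\Gamma_n^r.$$
Hence $J_n=\sum_{i=0}^{L-1}E(\Gamma_{n+i}^r\mid\G_n)$ satisfies
\begin{equation}\label{drift}
E(J_{n+1}\mid\G_n)-J_n=E(\Gamma_{n+L}^r\mid\G_n)-\Gamma_n^r\ge\Gamma_n^r.
\end{equation}
Let $\chi_n=(1+\xi_n)(1+N_n^2)$. It is independent of $\G_n$ and has a finite second moment. By (\ref{dual}) and $z_n^2\le(1+N_n^2)\Gamma_n$,
\begin{equation}\label{step}
\Lambda_{n+1}\le C\Lambda_n+C\chi_n\Gamma_n.
\end{equation}
In particular, $J_n\le C\Lambda_n^r$. If $\tau$ is bounded, optional stopping in (\ref{drift}) yields
$$E\sum_{l\le n<\tau}\Gamma_n^r\le CE\{\Lambda_\tau^rI(\tau>l)\}.$$
On $\{\tau>l\}$, (\ref{step}) shows that, for any $K>0$,
$$\Lambda_\tau^r\le C(1+K)^r\Lambda_{\tau-1}^r+C\sum_{l\le n<\tau}\chi_n^rI(\chi_n>K)\Gamma_n^r,$$
where $C$ does not depend on $K$. The last sum has mean $E\{\chi_0^rI(\chi_0>K)\}\,E\sum_{l\le n<\tau}\Gamma_n^r$. For large $K$ it can be absorbed into the left side of the preceding display. This proves (\ref{key}) for bounded $\tau$, and monotone convergence gives the general case. \hfill$\Box$

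\medskip
{\bf Lemma A.4.} {\it Suppose that $\mathrm{(C1)}$ and $\mathrm{(C2)}$ hold.

$\mathrm{(i)}$ If $M_r=\infty$ for all $r\in(1,2)$, then $S<\infty$ a.s.

$\mathrm{(ii)}$ If $M_r<\infty$ for some $r\in(1,2)$ and $M_2=\infty$, then $EW_\infty=1$ and $\sum_nu_n^2<\infty$.

$\mathrm{(iii)}$ If $M_2<\infty$, then $\sum_nu_n^2<\infty$.}

{\it Proof.} (i) Choose $r\in(1,2)$ so close to one that $1-r^{-2}-\delta/r<0$. Fix $K>1$; the constants below may depend on $K$. Let
$$\tau=\inf\{n:W_n>K\},\qquad\beta_l=E\{W_lI(l<\tau)\}.$$
The sequence $\beta_l$ is nonincreasing, and $\beta_0=1$. The maximal inequality gives $P(\sup_{l\le n<\tau}W_n>b)\le\beta_l/b$. Integrating against $rb^{r-1}$ over $(0,K)$ gives $E\sup_{l\le n<\tau}W_n^r\le C\beta_l$. By (\ref{key}), Lemma A.2(i) and H\"older's inequality,
\begin{equation}\label{block}
E\sum_{n=l}^{l+L-1}\Gamma_nI(n<\tau)\le CL^{1-1/r}\beta_l^{1/r},\qquad l\ge0,\ L\ge1.
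\end{equation}
By (\ref{basic}), $W_n\le C\sum_{i=1}^pz_{n-i}^2+\sum_{k<n}\bar\alpha_{n-1-k}w_k$ for $n\ge1$. Also $\sum_{k<L}\bar\alpha_k=\sum_j\alpha_j\min(j,L)\le CL^{1-\delta}$. Therefore, by (\ref{block}) with $l=0$,
$$L\beta_L\le\sum_{n=1}^L\beta_n\le CL^{1-\delta}E\sum_{k<L}\Gamma_kI(k<\tau)\le CL^{2-\delta-1/r}.$$
Insert this bound on $\beta_L$ into (\ref{block}) with $l=L$:
$$E\sum_{n=L}^{2L-1}\Gamma_nI(n<\tau)\le CL^{1-r^{-2}-\delta/r}.$$
The exponent is negative. Summing over $L=1,2,4,\dots$ gives $E\sum_{n<\tau}w_n<\infty$. So $S<\infty$ a.s. on $\{\tau=\infty\}$, an event of probability at least $1-1/K$. Now let $K\to\infty$.

(ii) For $b\ge1$, let $\tau=\inf\{n:\Lambda_n>b\}$. Lemma A.3(i) gives $P(\tau<\infty)\le Cb^{-r}$. Together with (\ref{key}) for the exponent $2$, it also gives
$$E\sum_{n<\tau}\Gamma_n^2\le CE\min\big(\sup_n\Lambda_n^2,\,b^2\big)\le Cb^{2-r}.$$
Put $Q=(\sum_n\Gamma_n^2)^{1/2}$. Markov's inequality yields $P(Q>b)\le Cb^{-r}$. Doob's inequality for $W_{\min(n,\tau)}$ and (\ref{Wsq}) yield $P(\sup_nW_n>b)\le Cb^{-r}$. Thus $Q$ and $\sup_nW_n$ are integrable. It follows that $EW_\infty=1$ and, by Minkowski's inequality, that $(\sum_nu_n^2)^{1/2}\le EQ<\infty$.

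(iii) The variables $s_k^2(N_k^2-1)$, $k\ge1$, are orthogonal, with second moments $2Es_k^4$. By (\ref{seed}),
$$E\{z_n^2s_k^2(N_k^2-1)\}=2u_{n-k}Es_k^4,\qquad 1\le k\le n.$$
Bessel's inequality and (\ref{basic}) give
$$m_n\ge2\sum_{k=1}^nu_{n-k}^2Es_k^4\ge2\alpha_1^2\sum_{k=1}^nu_{n-k}^2m_{k-1}.$$
For $0<x<1$, multiply by $x^n$, sum over $n$, and divide by $\sum_nm_nx^n\in(0,\infty)$. We obtain $2\alpha_1^2x\sum_nu_n^2x^n\le1$. Now let $x\uparrow1$. \hfill$\Box$

\subsection*{Proof of Theorem 3.1}

Lemma A.1 gives (C1), (C2) and $P(S=\infty)>0$. So the hypothesis of Lemma A.4(i) fails, and parts (ii) and (iii) of that lemma give $\sum_nu_n^2<\infty$.

Put $\varepsilon_0=1$ and $\varepsilon_n=s_nN_n$ for $n\ge1$. These variables are orthogonal, and $z_n=\sum_{k=0}^n\psi_k\varepsilon_{n-k}$. Hence $u_n=\sum_k\psi_k^2E\varepsilon_{n-k}^2$, while $E\varepsilon_n^2=\sum_j\alpha_ju_{n-j}$ for $n\ge1$. These recursions give $E\varepsilon_n^2=c_n$. Since $\psi_0=1$, we have $0\le c_n\le u_n$, and (C3) follows. \hfill$\Box$

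\subsection*{Proof of Theorem 4.1}

{\it Step 1: ergodic solutions.} Let $\{U_j\}$ be a nonnegative stationary ergodic sequence with finite mean $\mu$. Let $v\ge0$ be a deterministic sequence with finite sum $V$ that is nonincreasing for $j\ge j_0$. Extended by zero to $j\le0$, it has total variation at most $(j_0+1)\max_jv(j)$. Comparing each $U_j$ with $L^{-1}\sum_{i=0}^{L-1}U_{j+i}$ gives, for every $L$,
\begin{equation}\label{erg}
E\Big|\sum_jv(j)U_j-\mu V\Big|\le\mu L(j_0+1)\max_jv(j)+V\,E\Big|\frac1L\sum_{i=1}^LU_i-\mu\Big|.
\end{equation}
By (\ref{basic}), each $v_n$ has this form. By Lemma A.2(i), $\max_jv_n(j)\to0$, $\zeta_n\to0$ and $V_n\to W_\infty(\zeta_0)$ a.s.

Let $\{y_t\}$ be an ergodic solution with $\mu=Ey_0^2<\infty$. By (\ref{erg}) and the mean ergodic theorem, for almost every dual path, $\sum_jv_n(j)y_{1-j}^2\to\mu W_\infty(\zeta_0)$ in probability. Letting $n\to\infty$ in the expectation of (\ref{duality}) gives
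\begin{equation}\label{cf}
E\exp\Big\{\ii\sum_j\zeta_0(j)y_{1-j}\Big\}=E\exp\{-\mu W_\infty(\zeta_0)/2\}.
\end{equation}
Thus the law of the solution is determined by $\mu$, and $y_0$ is distributed as $N\sqrt{\mu W_\infty}$. In particular, if $W_\infty=0$ a.s., there is no nonzero stationary solution with finite variance.

From now on let $P(W_\infty>0)>0$. Suppose that an ergodic solution has infinite variance. Apply (\ref{erg}) to $U_j=\min(y_{1-j}^2,K)$. For every $\lambda>0$ we get
$$|Ee^{\ii\lambda y_0}|\le E\exp\{-\lambda^2W_\infty E\min(y_0^2,K)/2\}.$$
The right side tends to $P(W_\infty=0)<1$ as $K\to\infty$. This contradicts the continuity of the characteristic function at zero. So every ergodic solution has finite variance and satisfies (\ref{cf}).

{\it Step 2: existence.} Put $y_t=1$ for $t\le0$, and generate $y_t$ by (\ref{model}) for $t\ge1$. By (\ref{duality}), $y_n$ has the law of $\sum_j\zeta_n(j)+N\sqrt{V_n}$. Hence $Ey_n^2\le CEW_n=C$. For every $\zeta_0$, (\ref{duality}) and Lemma A.2(i) give
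$$E\exp\Big\{\ii\sum_j\zeta_0(j)y_{n+1-j}\Big\}\to E\exp\{-W_\infty(\zeta_0)/2\}.$$
So the finite-dimensional laws of $\{y_{n+t}\}$ converge to those of a stationary process $\{y_t^*\}$. This process is nonzero and has finite variance.

For any bounded continuous function $F$ of finitely many coordinates,
$$E\{F(Y_{n-1})e^{\ii\lambda y_n}\}=E\Big[F(Y_{n-1})\exp\Big\{\ii\lambda\sum_i\phi_iy_{n-i}-\frac12\lambda^2\xi\sigma_n^2\Big\}\Big].$$
The lags $j>L$ contribute at most $C\bar\alpha_L$ to $E\sigma_n^2$, uniformly in $n$, and the same bound holds for $\{y_t^*\}$. So the identity passes to the limit. It says that $y_t^*$ has, given its past, the law prescribed by (\ref{model}). Hence $\{y_t^*\}$ is a stationary solution.

{\it Step 3: conclusion.} Take a nonzero ergodic component of $\{y_t^*\}$ and rescale it to unit variance. By (\ref{cf}), it has the same law as $\{y_t^*\}$. This proves (i) and (iii). By Step 1, every ergodic solution has the law of $\{\sqrt\mu\,y_t^*\}$, and the ergodic decomposition gives (ii). Finally, $EW_\infty=E(y_0^*)^2=1$, so $W_n=E(W_\infty\mid\G_n)$. Thus $E(y_0^*)^4=3EW_\infty^2=3\sup_nEW_n^2$, and (iv) follows from Lemma A.2(ii). \hfill$\Box$

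\subsection*{Proof of Theorem 4.2}

(i) Let $\xi$ and $\xi'$ be two mixing variables with $\Delta=E(\xi')^2-E\xi^2>0$. Let $m_n$ and $m_n'$ be the corresponding fourth moments. In the random coefficient form, for $0\le k<n$,
$$z_n=R+\sqrt{\xi_k}\,z_k\sum_{l=k+1}^n\sqrt{\alpha_{l-k}}\,g_{l,k}G(n,l),$$
where $R$, $z_k$ and the $G(n,l)$ involve neither $\xi_k$ nor $g_{\cdot,k}$. Let $\Sigma=\sum_{l=k+1}^n\alpha_{l-k}G(n,l)^2$, which is independent of $z_k$. Then
$$Ez_n^4=ER^4+6E(R^2z_k^2\Sigma)+3E\xi_k^2\,Ez_k^4\,E\Sigma^2.$$
This identity also holds if the $\xi_l$ have different laws with mean one. Change the law of $\xi_k$ from that of $\xi$ to that of $\xi'$, successively for $k=0,\dots,n-1$. At step $k$ we have $Ez_k^4=m_k'$ and $E\Sigma^2\ge\alpha_1^2m_{n-1-k}$. Summing over the steps gives
$$m_n'-m_n\ge3\alpha_1^2\Delta\sum_{k<n}m_k'm_{n-1-k}.$$
If $\sup_nm_n'<\infty$, the generating function argument of Lemma A.4(iii) gives $3\alpha_1^2\Delta\sum_nm_n\le1$. So the two models cannot both be borderline. Since $E\eta_t^4=3E\xi^2$, this proves (i).

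(ii) Sufficiency is Theorem 4.1. Conversely, suppose that a nonzero stationary solution exists. By Lemmas A.1 and A.4(i), (C1) and (C2) hold and $M_r<\infty$ for some $r\in(1,2)$. If $M_2=\infty$, Lemma A.4(ii) gives $EW_\infty=1$. If $M_2<\infty$, then $\sum_nm_n<\infty$ because the model is not borderline. By Lemma A.2(ii), $W_n$ is then bounded in $L^2$, and again $EW_\infty=1$. \hfill$\Box$

\subsection*{Proof of Theorem 5.1}

(i) Suppose that a nonzero stationary solution exists, so that (C1)--(C3) hold. By (C3) and the Cauchy--Schwarz inequality applied to the tail of the series,
$$\frac1{1-a(x)}=\sum_nc_nx^n=o\{(1-x)^{-1/2}\}\quad\mbox{as }x\uparrow1.$$
On the other hand, (C2) gives
$$1-a(x)\le\frac{1-x}A\sum_{n\ge0}\bar\alpha_nx^n+A\sum_k\psi_k^2(1-x^k).$$
The right side is $O\{(1-x)^{1/2}\}$, because $\bar\alpha_n=O(n^{-1/2})$ and $\psi_k$ decays geometrically. This is a contradiction.

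(ii) Let $\varepsilon_n$ be as in the proof of Theorem 3.1. Put $H_0=1$ and $H_n=s_n^2$ for $n\ge1$, and set all sequences to zero at negative indices. Then $w_n=\sum_i\psi_i^2H_{n-i}+\Theta_n$, where
\begin{equation}\label{theta}
\Theta_n=(\xi_n-1)z_n^2+\sum_i\psi_i^2(\varepsilon_{n-i}^2-H_{n-i})+2\sum_{i<l}\psi_i\psi_l\varepsilon_{n-i}\varepsilon_{n-l}.
\end{equation}
Since $H_n=\sum_j\alpha_jw_{n-j}$ for $n\ge1$, we get $H=c+\tilde c*\Theta$, where $*$ denotes convolution and $\tilde c=c*\alpha$. Note that $\tilde c_0=0$ and $0\le\tilde c_n\le(c*a)_n=c_n$ for $n\ge1$.

Fix $L$, and write $\|X\|^2=\sum_{n\le L}EX_n^2$ and $\Psi=\sum_k|\psi_k|$. Minkowski's inequality gives
\begin{equation}\label{mH}
\sum_{n\le L}m_n\le3\Psi^4\|H\|^2.
\end{equation}
For fixed $i<l$, each of the sequences $(\xi_n-1)z_n^2$, $\varepsilon_{n-i}^2-H_{n-i}$ and $\varepsilon_{n-i}\varepsilon_{n-l}$ is orthogonal in $n$. Their squared norms are at most $(E\eta_t^4-3)\Psi^4\|H\|^2$, $2\|H\|^2$ and $\sqrt3\|H\|^2$, respectively. An orthogonal sequence $X$ satisfies $\|\tilde c*X\|^2\le\|X\|^2\sum_{n\ge1}c_n^2$. By (\ref{theta}) and the triangle inequality,
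$$\|H\|\le\|c\|+\Psi^2\Big(\sqrt{E\eta_t^4-3}+\sqrt2\Big)\Big(\sum_{n\ge1}c_n^2\Big)^{1/2}\|H\|.$$
Since $(\sqrt{E\eta_t^4-3}+\sqrt2)^2\le2(E\eta_t^4-1)$, condition (\ref{suff}) makes the coefficient of $\|H\|$ on the right smaller than one. So $\|H\|$ is bounded in $L$, and $\sum_nm_n<\infty$ by (\ref{mH}). Lemma A.2(ii) gives $EW_\infty=1$, and Theorem 4.1 applies.

(iii) The constants here do not depend on $L$. Let $0<|\lambda|\le\pi$ and $K=\lceil2\pi/|\lambda|\rceil$. Over any $K$ consecutive integers $j$, the sum of $\cos j\lambda$ is at most $\pi/|\lambda|\le K/2$. Split the positive integers into blocks of length $K$, and bound the weights in each block from below by the largest weight in the next block. This gives
$$\sum_j\alpha_j(1-\cos j\lambda)\ge\tfrac12\bar\alpha_K\ge C^{-1}\min\{1,(L|\lambda|)^d\}.$$
For $0<x<1$ we have $1-x^j\cos j\lambda\ge(1-\cos j\lambda)/2$. Since $a_j\ge\alpha_j$ and $\sum_ja_j=1$, it follows that
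$$|1-a(xe^{\ii\lambda})|\ge C^{-1}\min\{1,(L|\lambda|)^d\}.$$
Apply Parseval's identity to $a/(1-a)$, split the integral at $|\lambda|=1/L$, and let $x\uparrow1$. We obtain
$$\sum_{n\ge1}c_n^2\le C\int_0^{1/L}(L\lambda)^{-2d}\,\mathrm d\lambda+C\sum_ja_j^2.$$
The integral is $O(1/L)$ because $d<1/2$. Also $\sum_ja_j^2\le\max_ja_j\le\alpha_1/A=O(1/L)$. Hence (\ref{suff}) holds for large $L$. \hfill$\Box$

\begin{center}
{\bf REFERENCES}
\end{center}

\begin{description}
\item \textsc{Berger, Q.} and \textsc{Lacoin, H.} (2018). Pinning on a defect line: characterization of marginal disorder relevance and sharp asymptotics for the critical point shift. \textit{J. Inst. Math. Jussieu} \textbf{17}, 305--346.

\item \textsc{Ding, Z.} and \textsc{Granger, C. W. J.} (1996). Modeling volatility persistence of speculative returns: a new approach. \textit{J. Econometrics} \textbf{73}, 185--215.

\item \textsc{Douc, R.}, \textsc{Roueff, F.} and \textsc{Soulier, P.} (2008). On the existence of some ARCH($\infty$) processes. \textit{Stochastic Process. Appl.} \textbf{118}, 755--761.

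\item \textsc{Giraitis, L.}, \textsc{Kokoszka, P.} and \textsc{Leipus, R.} (2000). Stationary ARCH models: dependence structure and central limit theorem. \textit{Econometric Theory} \textbf{16}, 3--22.

\item \textsc{Giraitis, L.}, \textsc{Surgailis, D.} and \textsc{\v{S}karnulis, A.} (2018). Stationary integrated ARCH($\infty$) and AR($\infty$) processes with finite variance. \textit{Econometric Theory} \textbf{34}, 1159--1179.

\item \textsc{Hafner, C. M.} and \textsc{Preminger, A.} (2015). An ARCH model without intercept. \textit{Econom. Lett.} \textbf{129}, 13--17.

\item \textsc{Hall, P.} and \textsc{Heyde, C. C.} (1980). \textit{Martingale Limit Theory and Its Application}. Academic Press, New York.

\item \textsc{Junk, S.} and \textsc{Lacoin, H.} (2024). Strong disorder and very strong disorder are equivalent for directed polymers. Preprint, arXiv:2402.02562.

\item \textsc{Junk, S.} and \textsc{Lacoin, H.} (2025). Coincidence of critical points for directed polymers for general environments and random walks. Preprint, arXiv:2502.04113.

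\item \textsc{Kazakevi\v{c}ius, V.} and \textsc{Leipus, R.} (2002). On stationarity in the ARCH($\infty$) model. \textit{Econometric Theory} \textbf{18}, 1--16.

\item \textsc{Kazakevi\v{c}ius, V.} and \textsc{Leipus, R.} (2003). A new theorem on the existence of invariant distributions with applications to ARCH processes. \textit{J. Appl. Probab.} \textbf{40}, 147--162.

\item \textsc{Li, D.}, \textsc{Guo, S.} and \textsc{Zhu, K.} (2019). Double AR model without intercept: an alternative to modeling nonstationarity and heteroscedasticity. \textit{Econometric Rev.} \textbf{38}, 319--331. First version: arXiv:1506.01391 (2015).

\item \textsc{Li, D.}, \textsc{Zhang, X.}, \textsc{Zhu, K.} and \textsc{Ling, S.} (2018). The ZD-GARCH model: a new way to study heteroscedasticity. \textit{J. Econometrics} \textbf{202}, 1--17.

\item \textsc{Liggett, T. M.} (1985). \textit{Interacting Particle Systems}. Springer, New York.

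\item \textsc{Ling, S.} (2004). Estimation and testing stationarity for double-autoregressive models. \textit{J. Roy. Statist. Soc. Ser. B} \textbf{66}, 63--78.

\item \textsc{Ling, S.} (2007). A double AR($p$) model: structure and estimation. \textit{Statist. Sinica} \textbf{17}, 161--175.

\item \textsc{Mytnik, L.} (1998). Uniqueness for a mutually catalytic branching model. \textit{Probab. Theory Related Fields} \textbf{112}, 245--253.

\item \textsc{Weiss, A. A.} (1984). ARMA models with ARCH errors. \textit{J. Time Ser. Anal.} \textbf{5}, 129--143.
\end{description}

\end{document}
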